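\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\alg}{\texttt{MOD-FSL}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1}\hspace{0.1in}}

\begin{document}

\title{Near-Optimal Federated Split Learning under\\ Any Arrival Order with One Model\\ of Server Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated split learning (FSL) server receives uploads from dissimilar clients in an order that it does not control. The known methods with optimality guarantees in this situation keep a model-sized vector for every client, which is the storage that single-model FSL was designed to avoid. This paper determines how much storage is needed. We consider non-convex losses with mean-squared $L$-smooth stochastic gradients, initial gap $\Delta$ and bounded initial gradients, and a server that may evaluate each fresh mini-batch at two models. Merely naming an $\epsilon$-stationary point in $\mathbb{R}^d$ takes $d\log_2(L\Delta/\epsilon^2)-O(d)$ bits. We propose \alg, which for any fixed $\eta>0$ and small enough $\epsilon$ keeps only $1+\eta$ times this many bits between uploads, apart from polylogarithmic terms and a short counter per client. On every arrival sequence, its accuracy is within a polylogarithmic factor of the best worst-case accuracy, in high dimension, of any first-order protocol that has unlimited storage and knows the sequence in advance. No bound on data heterogeneity is required. The storage requirement therefore has a sharp threshold at one model: less is impossible, and more improves the accuracy by at most a polylogarithmic factor. The method runs nested variance reduction modulo a lattice, so that the gradients it must remember are replaced by short fingerprints.
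\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains one model on data that remain with many clients. Split learning \cite{gupta} extends this to clients that cannot hold the model, by leaving them only its first layers. Federated split learning (FSL) \cite{splitfed} lets such clients work in parallel, and local losses \cite{han} free them from waiting for the server's gradients. In exchange, the server may have to keep a copy of its layers for each of the $N$ clients.

Mu and Shen \cite{mu} proposed \texttt{CSE-FSL}, which keeps a single server-side model and applies uploads as they come. They argue that the order of the clients is immaterial. Their analysis, including its journal version \cite{mu2}, treats independent and identically distributed (IID) data with full participation. With non-IID data, frequent clients pull the model toward their own optima, and the processing order is observed to affect what the server forgets \cite{forgot}. FL methods correct such bias with one stored vector per client \cite{mifa,malenia,tyurin,ringleader}. In FSL the clients cannot hold these vectors, so the factor $N$ returns to the server.

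This paper asks whether a server limited to one model must lose something against a server with unlimited storage, when both the data and the arrival order are arbitrary. We show that it loses at most a polylogarithmic factor in accuracy, and that one model is the exact threshold. Let $d$ be the number of trained parameters and $R=L\Delta/\epsilon^2$, where $L$ is the mean-squared smoothness constant, $\Delta$ is the initial gap and $\epsilon$ is the target gradient norm. Under Assumptions~\ref{a:smooth}--\ref{a:init} below, and for large $R$, we prove the following.
\begin{itemize}
\item For fixed $\eta>0$, our method \alg{} keeps $(1+\eta)d\log_2R+O(\log^2R+\log N)$ bits between uploads and one $O(\log R)$-bit counter per client. It evaluates each mini-batch at two models. It reaches accuracy $\epsilon$ as soon as the arrival sequence has supplied enough \emph{effective rounds}, a quantity that we define from the sequence and the noise and heterogeneity levels.
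\item The same quantity limits every randomized first-order protocol on fresh mini-batches. On each sequence, in high dimension, no such protocol has a worst-case accuracy better by more than a factor $(\log R)^{O(1/\eta)}$, even if it has unlimited storage and knows the sequence.
\item With $(1-\eta)d\log_2R$ bits, no protocol succeeds, whatever its communication.
\end{itemize}

Three ideas make the storage bound possible. First, the server remembers past gradients only through additive fingerprints, and it recovers the current gradient from a fingerprint and a prediction. Second, a large gradient allows a coarse model, so the model and its gradient together fit in the space of one model. Third, an online rule weights each upload at once, which removes the per-client accumulators.

Section~\ref{s:exist} describes the setting and earlier work. Section~\ref{s:alg} presents \alg{} and its convergence guarantee. Section~\ref{s:opt} gives the two lower bounds and the main theorem, and Section~\ref{s:conc} concludes. The longer proofs are in the appendices.

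\section{Existing Federated and Split Learning}\label{s:exist}

\subsection{Distributed SGD}

Client $i$ draws mini-batches $z$ from a distribution $D_i$, which may be the empirical distribution of its dataset. The objective is
\begin{equation*}
F(x)=\frac1N\sum_{i=1}^NF_i(x),\qquad F_i(x)=\E_{z\sim D_i}\,l(x;z),
\end{equation*}
where $x\in\mathbb{R}^d$, the loss $l$ is differentiable in $x$, and $\nabla F_i=\E\nabla l$. Training starts at $0$ and seeks an \emph{$\epsilon$-stationary point}, that is, a point with $\norm{\nabla F(x)}\le\epsilon$. Norms are Euclidean unless marked. We write
\[
R=L\Delta/\epsilon^2,\qquad\lambda=\log_2R.
\]

\subsection{Federated and Split Learning}\label{s:model}

At \emph{arrival} $t=1,2,\dots$, a client $i_t$ becomes available with a fresh batch $z_t\sim D_{i_t}$. The server sees $i_t$ but not $z_t$. It either skips the client or names up to $Q$ models, and it learns $l(\cdot;z_t)$ and $\nabla l(\cdot;z_t)$ at these models. We call any such procedure, possibly randomized, a \emph{protocol}. The number of arrivals bounds the number of uploads. Our method uses $Q=2$.

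This covers two forms of FSL. In end-to-end training \cite{splitfed}, $x$ contains both parts of the network, and an evaluation is one forward and backward exchange across the cut. In the server problem of \cite{mu}, the client-side model is fixed at the result of local training and $x$ is the server-side model. There the client uploads its smashed data once, and the second evaluation needs no communication.

The \emph{storage} of a protocol is the number of bits that the server carries from one arrival to the next. The output must be computed from these bits. Scratch space used while processing one arrival is not counted.

\subsection{Large storage costs}

MIFA \cite{mifa} handles irregular participation by storing the latest update of every client. Malenia SGD \cite{malenia} keeps an accumulator for every client, and Ringleader ASGD \cite{ringleader} keeps a table of them. Tyurin \cite{tyurin} proved that Malenia SGD is optimal among zero-respecting methods for arbitrary time-varying speeds, on the class where only the average $F$ is smooth. This is the closest earlier optimality result. All three methods hold $N$ model-sized vectors, at the server or at the clients.

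Methods without such a table restrict the arrivals. They assume regular or stochastic participation \cite{wangji,fedau}, or fixed speeds \cite{rescaled}. Under mean-squared smoothness, the recent upper and lower bounds of \cite{mvr} do not match even for fixed speeds. Memory measured in bits has been studied for convex optimization \cite{ws}, where the least memory can be incompatible with few queries \cite{marsden}. We know of no published method that is near-optimal on all arrival sequences with a bounded number of model-sized vectors.

\section{Modular Federated Split Learning}\label{s:alg}

The method is given $N$, $\epsilon$, a slack $\eta\in(0,1]$, and the constants $L,\Delta,\sigma,\zeta$ of Section~\ref{s:conv}. To describe it, we rescale $x$ and $l$ so that $L=\epsilon=1$ and $\Delta=R$. Let $C_0$ be a large universal constant, and set
\begin{equation}\label{e:par}
\rho=\lceil\lambda^{C_0/\eta}\rceil,\quad
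\delta=\frac1{\lambda^6\rho},\quad
\alpha=\frac1{16(K+1)},
\end{equation}
where $K$ is the least integer with $\rho^K>32R$. Gradient estimates lie in the lattice $\Gamma$ and models lie in the nested lattices $\cX_j$, where
\[
\Gamma=\frac{\alpha}{\sqrt d}\Z^d,\qquad\cX_j=\frac{\rho^j}{64\sqrt d}\Z^d\quad(0\le j\le K).
\]
We write $[x]_j$ for a point of $\cX_j$ nearest to $x$, so $\norm{x-[x]_j}\le\rho^j/128$.

\subsection{Fingerprints and Online Weights}\label{s:est}

\begin{Lemma}\label{l:hash}
There are a prime $p$ with $\log p=O(d\log\lambda)$ and an additive map $H:\Gamma\to\Z_p$ that is injective on $\{v\in\Gamma:\norm v\le1\}$.
\end{Lemma}

We call $H(g)$ the \emph{fingerprint} of $g$. Its length does not depend on $\norm g$. It determines $g$ once any $\tilde g\in\Gamma$ with $\norm{g-\tilde g}\le1$ is known. This is coding with side information \cite{wz}, with a linear code so that sums can be encoded term by term \cite{km}. Modular codes have been used to shorten messages in distributed training \cite{moniqua,davies}. Here they shorten the server's memory.

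All uploads are consumed by one subroutine. A call $\Est(a,b,u)$, where $u\ge\max\{1,\norm{a-b}\}$, estimates $\mu=\nabla F(a)-\nabla F(b)$ from
\[
Y(z)=\nabla l(a;z)-\nabla l(b;z).
\]
The \emph{initial call} instead estimates $\mu=\nabla F(0)$ from $Y(z)=\nabla l(0;z)$, with $u=\sqrt{2R}$. Put
\[
\kappa=\frac u\delta,\quad s=\min\Big\{\kappa,\frac\sigma\delta\Big\},\quad
\beta=\max\Big\{2,\min\Big\{\kappa,\frac\zeta\delta\Big\}\Big\}.
\]
The coordinates are divided into at most $\lceil\lambda^2\rceil$ blocks of size at most $\lceil d/\lambda^2\rceil$. The blocks are treated in turn, and each block $I$ receives $\nu=\lceil32\lambda\rceil$ \emph{sweeps}.

\mypara{Weights.} A sweep gives every client a credit $e_i=1$. A client is \emph{open} while its credit is positive. The sweep proceeds in \emph{phases}. If a phase starts with $n$ open clients, let $q$ be the largest power of two with
\begin{equation}\label{e:q}
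q\le1+\frac{s^2n}{2N^2}.
\end{equation}
An arrival of an open client $i$ gets weight $w=\min\{e_i,1/q\}/N$, and $e_i$ decreases by $Nw$. Other clients are skipped. The phase ends as soon as at most $n/2$ clients are open. The sweep ends with the first phase that leaves fewer than $2N/\beta$ clients open. If $\zeta<\delta$, this rule is applied with all clients regarded as a single client.

\mypara{Accumulation.} Each coordinate of $wY_I(z)$ is rounded randomly, without bias, to an adjacent multiple of $\delta/(\kappa\sqrt{|I|})$, and the result is added to an accumulator. If the $\ell_1$ norm of the accumulator ever exceeds $20u\sqrt{|I|}$, it is set to zero for the rest of the sweep. The \emph{result} of the sweep is the accumulator divided by the total weight, rounded to the same grid.

\mypara{Selection.} Among the $\nu$ results, the server selects one that is the center of a smallest closed ball containing more than half of them, as in \cite{ny}. It rounds this result to the grid of $\Gamma$ and passes it on as block $I$ of the estimate. The call then forgets the block.

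\subsection{\alg}

The server holds a model $x$, a gradient estimate $g\in\Gamma$, an integer clock $\theta$, anchors $a_j\in\cX_j$, and fingerprints $h_j\in\Z_p$, for $0\le j\le K$. The anchors follow the nested variance reduction of \cite{snvrg}, but the gradients at the anchors are never stored. The server obtains $g$ from the initial call and sets $x=a_j=0$, $h_j=H(g)$ and $\theta=0$. It then repeats four steps.

\mypara{Step 1: model update.} If $\norm g\le1/2$, output $x$ and stop. Otherwise let $m\ge0$ be the largest integer with $\rho^m\le2\norm g$, and set
\[
x^+=\Big[x-\frac{\rho^m}8\frac g{\norm g}\Big]_m.
\]
Increase $\theta$ by $\rho^m$. Let $j^*\ge m$ be the largest $j$ for which $\lfloor\theta/\rho^j\rfloor$ has changed. Set $a_j=[x^+]_j$ for all $j\le j^*$.

\mypara{Step 2: prediction.} Add $\Est(x^+,x,\rho^m)$ to $g$ in place, block by block. Call the outcome $\tilde g$.

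\mypara{Step 3: modular aggregation.} For $j=j^*,\dots,0$, set
\[
h_j=h_{j+1}+H\big(\Est(a_j,a_{j+1},\rho^{j+1})\big).
\]
By additivity, this is also computed block by block.

\mypara{Step 4: decoding.} Find the $v\in\Gamma$ with $\norm v\le1$ and $H(v)=h_0-H(\tilde g)$. Set $g=\tilde g+v$ and $x=x^+$.

\smallskip
The server aborts if $\theta$ exceeds $32R$, if Step~4 has no solution, or if a vector does not fit the space assigned to it in Appendix~\ref{ap:main}. Prediction alone would let errors accumulate from one iteration to the next. Step~4 removes them, because $h_0$ is the fingerprint of a sum of at most $K+1$ estimates.

\subsection{Convergence Analysis}\label{s:conv}

We return to the original units. The assumptions hold for all clients $i$ and all $x,y$, with expectations over $z\sim D_i$.

\begin{Assumption}\label{a:smooth}
$\E\norm{\nabla l(x;z)-\nabla l(y;z)}^2\le L^2\norm{x-y}^2$.
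\end{Assumption}
\begin{Assumption}\label{a:var}
$\E\norm{\nabla l(x;z)-\nabla F_i(x)}^2\le\sigma^2$ and $\norm{\nabla F_i(x)-\nabla F(x)}\le\zeta$, where $\sigma,\zeta\in[0,\infty]$.
\end{Assumption}
\begin{Assumption}\label{a:init}
$F(0)-\inf F\le\Delta$ and $\E\norm{\nabla l(0;z)}^2\le2L\Delta$.
\end{Assumption}

Assumption~\ref{a:smooth} follows from the per-sample smoothness used in \cite{mu}. Assumption~\ref{a:var} is empty when $\sigma=\zeta=\infty$. Assumption~\ref{a:init} holds if every $l(\cdot;z)$ is nonnegative and $L$-smooth and every client has initial loss at most $\Delta$. An \emph{instance} is a loss and distributions that satisfy all three.

We now measure how much an arrival sequence can reveal. A \emph{window} is a nonempty set of consecutive arrivals. Let $B_i(W)$ count the arrivals of client $i$ in the window $W$, \emph{not counting the last arrival of $W$}.

\begin{Definition}\label{d:eff}
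For $\delta>0$, the \emph{cost} $\kappa_\delta(W)$ is the least $\kappa\ge1$ for which some $c\in[0,\kappa]^N$ satisfies
\begin{equation}\label{e:blind}
\begin{gathered}
\frac1N\sum_ic_i=1,\qquad\delta\max_i|c_i-1|\le\zeta,\\
\sum_iB_i(W)\,c_i^2\le\min\{\kappa,\sigma/\delta\}^2.
\end{gathered}
\end{equation}
The cost is infinite if there is no such $\kappa$. The number of \emph{effective rounds} $\cR_\delta(T)$ is the minimum of $\sum_k\kappa_\delta(W_k)$ over all partitions of the first $T$ arrivals into windows $W_k$.
\end{Definition}

The vector $c$ distributes a gradient signal of size $\delta$ among the clients so that the window is likely to miss it. If $\sigma=0$ and $\zeta=\infty$, the cost is $N$ divided by the number of clients with $B_i(W)=0$. If $\zeta=0$, every $c_i$ equals $1$ and the cost depends only on $|W|$. This is the case in which the order is immaterial, as argued in \cite{mu}. A single arrival costs $1$, so $1\le\cR_\delta(T)\le T$.

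\begin{Proposition}\label{p:up}
Fix $\eta\in(0,1]$, let $R\ge R_0(\eta)$, and put $\delta=\epsilon/(\lambda^6\rho)$. The storage of \alg{} is at most
\begin{equation}\label{e:sto}
(1+\eta)\,d\log_2R+O(\log^2R+\log N)
\end{equation}
bits, besides one $O(\log R)$-bit counter per client that either side may hold. On every instance, the following holds with probability at least $1-1/R$. For every $T$ with
\[
\cR_\delta(T)>L\Delta/\delta^2,
\]
the server has output an $\epsilon$-stationary point by arrival $T$. Each $i_t$ may be chosen by an adversary who sees everything that precedes the draw of $z_t$.
\end{Proposition}

The proof is in Appendices~\ref{ap:est} and~\ref{ap:main}. If the server holds the counters, they add $O(N\log R)$ bits, which is of lower order when $N=o(d)$.

\section{Optimality Results}\label{s:opt}

\subsection{Storage}

\begin{Proposition}\label{p:sto}
Let $R\ge2$. For every protocol with $S$ bits of storage and every arrival sequence, there is an instance with $\sigma=\zeta=0$ on which the output is $\epsilon$-stationary with probability at most $2^S(2/R)^d$.
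\end{Proposition}

\begin{proof}
Take $L=\epsilon=1$, and let $x^*$ be uniform in the ball of radius $R/2$. Every client has the loss $\frac12\norm{x-x^*}^2$ for $\norm{x-x^*}\le2$ and $2\norm{x-x^*}-2$ elsewhere. This is an instance, and its $1$-stationary points form the unit ball around $x^*$. Once the protocol's randomness is fixed, it has at most $2^S$ possible outputs. Each is within distance $1$ of $x^*$ with probability at most $(2/R)^d$.
\end{proof}

Thus $d\log_2R-O(d)$ bits are needed simply to hold the answer. This is what we mean by \emph{one model}.

\subsection{Communication Load}

\begin{Proposition}\label{p:low}
There are universal constants $c_0,C>0$ with the following property. Fix $i_1,\dots,i_T$ and $\delta>0$ such that
\[
\cR_\delta(T)\le R_\delta:=L\Delta/\delta^2.
\]
Put $J=\log_2(4R_\delta)$, and let $d\ge CR_\delta^2J^2\log(2R_\delta TQ)$. For every protocol that uses these $T$ arrivals, with unlimited storage and full knowledge of the sequence, there is an instance on which its output $\hat x$ satisfies
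\[
\Pr\big[\norm{\nabla F(\hat x)}\ge c_0\delta/J\big]\ge4/5.
\]
\end{Proposition}

The proof is in Appendix~\ref{ap:low}. It uses the chain and random rotation of \cite{carmon}, the randomly revealed links of \cite{arjevani}, and logarithmically many links per window as in \cite{tyurin}. The added ingredient is that the links have different lengths. A link that is $\kappa$ times longer is also $\kappa$ times smoother, so a $1/\kappa$ fraction of the clients can carry it.

\subsection{Comprehensive Analysis}

Decreasing $\delta$ only relaxes \eqref{e:blind}, so $\cR_\delta(T)$ is nondecreasing in $\delta$. Each sequence therefore has a critical accuracy
\[
\delta^*(T)=\inf\{\delta>0:\cR_\delta(T)>L\Delta/\delta^2\}.
\]

\begin{Theorem}\label{t:main}
Fix $\eta\in(0,1]$. There are $A=O(1/\eta)$, $R_0(\eta)$ and a universal $C$ such that the following holds for $R\ge R_0(\eta)$, all $N,\sigma,\zeta$, and every arrival sequence.
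\begin{enumerate}
\item If $\delta^*(T)<\epsilon/(\log_2R)^A$, then on every instance \alg{} finds an $\epsilon$-stationary point within $T$ arrivals with probability at least $1-1/R$. It uses $Q=2$, the storage \eqref{e:sto}, and the per-client counters.
\item If $\delta^*(T)>C\epsilon\log_2R$ and $d\ge CR^2\lambda^2\log(RTQ)$, then no protocol, whatever its storage, does so with probability above $1/5$ on every instance.
\item For any $T$, no protocol with $(1-\eta)d\log_2R$ bits does so with probability above $(2R^{-\eta})^d$ on every instance.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part 1 is Proposition~\ref{p:up} with $A=7+C_0/\eta$. For part 2, apply Proposition~\ref{p:low} with $\delta=C\epsilon\lambda$. Then $1\le R_\delta\le R$, and $c_0\delta/J>\epsilon$ for large $C$. Part 3 is Proposition~\ref{p:sto}.
\end{proof}

The guarantee becomes explicit when waiting times are bounded.

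\begin{Corollary}\label{c:tau}
Suppose that client $i$ arrives by time $\tau_i$ and afterwards at intervals of at most $\tau_i$. Let $\bar\tau=\frac1N\sum_i\tau_i$. In the setting of Proposition~\ref{p:up}, with probability at least $1-1/R$, \alg{} outputs an $\epsilon$-stationary point by time
\[
9\bar\tau\,\frac{L\Delta}{\delta^2}\Big(1+\frac{\sigma}{N\delta}\Big)
=\tilde O\Big(\bar\tau\frac{L\Delta}{\epsilon^2}+\bar\tau\frac{L\Delta\sigma}{N\epsilon^3}\Big).
\]
This holds even for $\zeta=\infty$.
\end{Corollary}

\begin{proof}
Take a window of finite cost $\kappa$, and let $w>0$ be the time from the end of the previous window to its end. At most $N\bar\tau/w$ clients have $\tau_i\ge w$. The others have $B_i\ge\lceil w/\tau_i\rceil-1\ge w/(2\tau_i)$. By \eqref{e:blind} and Cauchy--Schwarz,
\[
N=\sum_ic_i\le\frac{\kappa N\bar\tau}w+\sqrt{\frac{\kappa\sigma}\delta\cdot\frac{2N\bar\tau}w}.
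\]
One of the two terms is at least $N/2$, so $w\le8\kappa\bar\tau(1+\sigma/(N\delta))$. This also holds if $w=0$. Summing over windows shows that the condition of Proposition~\ref{p:up} holds at the first arrival after time $8\bar\tau(1+\sigma/(N\delta))L\Delta/\delta^2$. That arrival comes within a further $\bar\tau$.
\end{proof}

For comparison, the table-based bound of \cite{ringleader} is $O\big(\max_i\tau_i\,L\Delta/\epsilon^2+\bar\tau L\Delta\sigma^2/(N\epsilon^4)\big)$. It needs less smoothness and one evaluation per batch, and its $\tau_i$ are computation times. Dependence on an average delay appears in \cite{mifa}, with $N$ stored vectors and further assumptions.

Theorem~\ref{t:main} has the following limits. Optimality is in the worst case over instances for the given sequence. If the order is random and independent of the instance, faster rates can be possible \cite{spider}. The hard instances in part~2 are mean-squared smooth, and we do not claim that part under per-sample smoothness. Part~2 also does not cover a server that caches the smashed data of a frozen client-side model and evaluates them again later. Finally, the result is asymptotic: $R_0(\eta)$ and the polylogarithmic factor are large, and we report no experiments.

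\section{Conclusion}\label{s:conc}

We have located the storage that a first-come-first-served FSL server needs for non-convex training with mean-squared smooth gradients and two evaluations per batch. The threshold is one model, including the leading constant. Just above it, \alg{} is within a polylogarithmic factor of the best worst-case accuracy of first-order protocols on every arrival sequence, with arbitrary heterogeneity. It remains open how small this factor can be made, and whether the method can adapt to unknown problem constants.

\appendices

\section{Fingerprints and the Estimator}\label{ap:est}

In this appendix and the next, $L=\epsilon=1$ and $R$ is large in terms of $\eta$. In particular $K\le\lambda$, and every call has $u\le\rho^K$ and $2\le\kappa\le R^2$. Constants in $O(\cdot)$ are universal. We use the count
\begin{equation}\label{e:count}
\begin{aligned}
\#\{v\in\Z^k:\norm v_1\le Mk\}&\le2^k\binom{\lfloor Mk\rfloor+k}k\\
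&\le\big(6(M+1)\big)^k.
\end{aligned}
\end{equation}
It also bounds the number of integer vectors with $\norm v\le M\sqrt k$.

\begin{proof}[Proof of Lemma~\ref{l:hash}]
Identify $\Gamma$ with $\Z^d$. A difference $v$ of two points of the unit ball then has $\norm v\le2\sqrt d/\alpha$. By \eqref{e:count}, there are at most $P=\lceil(6(2/\alpha+1))^d\rceil$ such vectors. Take a prime $p$ with $dP<p\le2dP$. All entries of $v$ are smaller than $p$ in magnitude. So for $v\ne0$, the polynomial $\sum_{k=1}^dv_kb^{k-1}$ has fewer than $d$ roots $b\in\Z_p$. Some $b$ is a root of none of these polynomials, and we set $H(v)=\sum_kv_kb^{k-1}\bmod p$. Since $1/\alpha=O(\lambda)$, we have $\log p=O(d\log\lambda)$.
\end{proof}

This map is decoded by search. When $d\le2^{\lambda^2}$, another additive fingerprint of length $O(d\log\lambda)$ can be decoded in polynomial time. Store each coordinate modulo $2\lceil\lambda/\alpha\rceil+1$. For an integer vector with $\norm v\le\sqrt d/\alpha$, the centered residues are correct in all but $d/\lambda^2$ coordinates. These are corrected by $2\lceil d/\lambda^2\rceil$ Reed--Solomon syndromes, taken modulo a prime of $O(\log d+\log\lambda)$ bits that exceeds $d$ and twice the largest possible error.

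\begin{Lemma}\label{l:est}
A call of $\Est$ has the following properties.
\begin{enumerate}
\item It has $O(\lambda^4)$ phases. Every phase, and every nonempty initial part of a phase, is a window of cost at most $u/\delta$.
\item Given the past, each block \emph{fails} with probability at most $R^{-4}$, where failure means that the selected result is more than $105\delta\sqrt\lambda$ from $\mu_I$. If no block fails, the blocks delivered at any time have total error at most $\alpha$.
\item It uses $O(d+\lambda^2+\log N)$ bits and one $O(\lambda)$-bit counter per client.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{Part 1.} Suppose first that $\zeta\ge\delta$. Every phase starts with $n\ge2N/\beta$ open clients, and $n$ is at least halved by each phase. So a sweep has at most $\log_2\beta\le2\lambda$ phases, and the call has $O(\lambda^4)$.

Let $W$ be a phase or an initial part of one, and let $O_W$ be the set of clients that are open just before its last arrival. Then $|O_W|>n/2$. Each $i\in O_W$ has $B_i(W)\le q-1$, since $q$ arrivals exhaust any credit. Put $c_i=N/|O_W|$ on $O_W$ and $c_i=0$ elsewhere. The mean of $c$ is $1$, and $c_i\le2N/n\le\beta\le\kappa$. Also $|c_i-1|\le\beta-1\le\zeta/\delta$. By \eqref{e:q},
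\[
\sum_iB_i(W)c_i^2\le\frac{(q-1)N^2}{|O_W|}\le s^2.
\]
Hence $W$ costs at most $\kappa$. If $\zeta<\delta$, a sweep is a single phase of $q\le1+s^2/2$ arrivals, and $c_i=1$ satisfies \eqref{e:blind}.

\emph{Part 2.} Let $\mu_i=\E_{z\sim D_i}Y(z)$, so that $\mu$ is the mean of the $\mu_i$. The assumptions give $\E\norm Y^2\le u^2$ and
\[
\E\norm{Y-\mu_i}^2\le4\delta^2s^2,\qquad\norm{\mu_i-\mu}\le2\min\{u,\zeta\}.
\]
Consider one sweep, with weights $w_t$ of total $\Omega$. The first phase closes at least half of the clients, so $1/2\le\Omega\le1$. If $\zeta\ge\delta$, the final credits satisfy $\sum_ie_i/N<2/\beta$. Since $\sum_i(\mu_i-\mu)=0$ and $\min\{u,\zeta\}\le\delta\beta$,
\begin{equation}\label{e:bias}
\Big\|\sum_tw_t(\mu_{i_t}-\mu)\Big\|=\Big\|\sum_i\frac{e_i}N(\mu_i-\mu)\Big\|\le4\delta.
\end{equation}
If $\zeta<\delta$, the left side is at most $2\zeta\le4\delta$ directly.

Let $Z_t$ be the rounded increment at arrival $t$. The weight $w_t$ is fixed before $z_t$ is drawn. So the partial sums of $Z_t-w_t(\mu_{i_t})_I$ form a martingale, also for adaptive arrivals. Within a phase, the weights total at most $n/N$ and each is at most $1/(Nq)$. As $q\ge s^2n/(4N^2)$, this gives $s^2\sum w_t^2\le4$ per phase. Sampling therefore contributes variance at most $16\delta^2$ per phase.

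Unbiased rounding to multiples of $h=\delta/(\kappa\sqrt{|I|})$ adds conditional variance at most
\[
h\,\E\norm{w_tY_I}_1\le h\sqrt{|I|}\,uw_t=\delta^2w_t.
\]
The total variance is thus at most $33\lambda\delta^2$. By the maximal inequality, the norm of the martingale ever exceeds $13\delta\sqrt\lambda$ with probability less than $1/5$.

The rounding preserves expected absolute values, so $\E\sum_t\norm{Z_t}_1\le u\sqrt{|I|}$. The accumulator overflows with probability at most $1/20$. Outside these two events, \eqref{e:bias} shows that the result of the sweep has error at most
\[
2(13\delta\sqrt\lambda+4\delta)+\delta\le r:=35\delta\sqrt\lambda.
\]
So each sweep ends with error above $r$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, at least half of the sweeps do so with probability at most $e^{-\nu/8}\le R^{-4}$. Otherwise the selected ball has radius at most $2r$ and contains a result within $r$ of $\mu_I$, so its center has error at most $3r$.

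Over all blocks, the error is at most $105\delta\sqrt{\lambda\lceil\lambda^2\rceil}\le\alpha/2$. Rounding to $\Gamma$ adds at most $\alpha/2$.

\emph{Part 3.} In grid units, the accumulator and each result have $\ell_1$ norm $O(|I|\kappa^2)$. By \eqref{e:count}, together they take $O(\nu|I|\lambda)=O(d+\lambda^2)$ bits. The counts of open clients and the total weight take $O(\lambda+\log N)$ bits. Each credit is a multiple of $1/q$ for some power of two $q\le\kappa^2$, so it takes $O(\lambda)$ bits. A client that holds its own credit also stores the serial number of the sweep, and treats an outdated credit as $1$. This number has $O(\lambda)$ bits because $\theta\le32R$.
\end{proof}

\section{Proof of Proposition~\ref{p:up}}\label{ap:main}

We follow the run up to the first failed block, if there is one.

\mypara{Correctness.} For the analysis, let $g_j\in\Gamma$ start as the initial estimate. Whenever Step~3 updates $h_j$, replace $g_j$ by $g_{j+1}$ plus the estimate used there. Then $h_j=H(g_j)$. We show by induction that, at the start of each iteration,
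\begin{equation}\label{e:inv}
\begin{gathered}
\norm{g_j-\nabla F(a_j)}\le(K+1-j)\alpha\quad(0\le j\le K),\\
a_0=x,\qquad g=g_0.
\end{gathered}
\end{equation}
This holds initially, and it implies $\norm{g-\nabla F(x)}\le1/16$. An output in Step~1 is therefore $1$-stationary.

If the server does not stop, then $\norm g\ge\rho^m/2$ and
\[
\norm{x^+-x}\le\frac{\rho^m}7,\qquad
\langle g,x^+-x\rangle\le-\frac{15}{128}\rho^m\norm g.
\]
Since $F$ is $1$-smooth by Assumption~\ref{a:smooth},
\[
F(x^+)-F(x)\le\Big(-\frac{15}{256}+\frac1{112}+\frac1{98}\Big)\rho^{2m}\le-\frac{\rho^m}{32}.
\]
Summing over iterations gives $\theta\le32R<\rho^K$. Hence $j^*<K$ and $a_K=0$ throughout.

The anchor $a_j$ was set when $\lfloor\theta/\rho^j\rfloor$ last changed, or at the start. The clock has since advanced by less than $\rho^j$, so the model has moved by at most $\rho^j/7$. Including the rounding, $\norm{a_j-x^+}\le\rho^j/6$. Therefore
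\begin{equation}\label{e:anch}
\norm{a_j-a_{j+1}}\le\rho^{j+1},
\end{equation}
and all calls in Steps~2 and~3 have a valid argument $u$.

By Lemma~\ref{l:est}, Step~3 restores the first line of \eqref{e:inv} for the new anchors. Also $a_0=x^+$, because $x^+\in\cX_0$. Thus $g_0$ is within $1/16$ of $\nabla F(x^+)$, while $\tilde g$ is within $1/16+\alpha$ of it. Hence $\norm{g_0-\tilde g}\le1$. By Lemma~\ref{l:hash}, Step~4 finds exactly $v=g_0-\tilde g$. This completes the induction.

\mypara{Storage.} Between arrivals, the server is always inside a call. Consider an iteration with step level $m$, and let $m'$ be the level of the previous iteration. By \eqref{e:inv}, the gradient estimate grew in that iteration by at most $\rho^{m'}/7+1/8$. Hence $\norm g<\rho^{m'+1}$, which gives $m\le m'+1$. It follows that $x\in\cX_{\max\{m-1,0\}}$. This also holds in the first iteration, where $x=0$.

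The server stores $m$, which determines the lengths of the following fields. Each length comes from \eqref{e:count}.
\begin{itemize}
\item \emph{Anchors and new model.} We have $a_0=\dots=a_m=x^+$ and $a_K=0$. So it suffices to store $a_j-a_{j+1}\in\cX_j$ for $m\le j<K$. By \eqref{e:anch}, each takes at most $d(\log_2\rho+9)$ bits.
\item \emph{Old model.} The difference $x-x^+$ lies in $\cX_{\max\{m-1,0\}}$ and has norm at most $\rho^m$. It takes at most $d(\log_2\rho+9)$ bits.
\item \emph{Gradient.} Throughout Steps~2 and~3, the stored vector has norm at most $\norm g+\rho^m/7+\alpha\le\rho^{m+1}$. It takes $d(m+1)\log_2\rho+O(d\log\lambda)$ bits.
\item \emph{Fingerprints.} The $h_j$ and the description of $H$ take $O(Kd\log\lambda)$ bits.
\item \emph{Control and workspace.} These take $O(d+\lambda^2+\log N)$ bits by Lemma~\ref{l:est}.
\end{itemize}
The level $m$ cancels between the first and third items. The total is
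\[
(K+2)d\log_2\rho+O(Kd\log\lambda+\lambda^2+\log N).
\]
Since $\rho^{K-1}\le32R$,
\begin{align*}
(K+2)\log_2\rho&\le\lambda+5+3\log_2\rho,\\
K\log_2\lambda&\le\log_2\lambda+\eta(\lambda+5)/C_0.
\end{align*}
For large $C_0$ and $R\ge R_0(\eta)$, the total is at most \eqref{e:sto}. The initial call stores only its workspace and a vector of $\Gamma$ with norm at most $\sqrt{2R}+1$, which is less. The output is stored as the anchor differences. In particular, the server does not abort before a block fails.

\mypara{Arrivals.} Level $j$ is refreshed only when $\lfloor\theta/\rho^j\rfloor$ increases, and so at most $32R/\rho^j$ times. There are thus $O(R\lambda)$ calls before the first failure, each with $O(\lambda^2)$ blocks. By Lemma~\ref{l:est}, a failure occurs with probability at most $1/R$.

Suppose that none occurs. The arguments $u$ of all calls add up to at most
\[
\sqrt{2R}+32R+\sum_{j<K}\frac{32R}{\rho^j}\rho^{j+1}=O(\lambda\rho R).
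\]
If the server has not stopped by arrival $T$, its phases partition the first $T$ arrivals, with the last phase possibly unfinished. Lemma~\ref{l:est} and \eqref{e:par} then give
\[
\cR_\delta(T)\le O(\lambda^4)\cdot\frac{O(\lambda\rho R)}\delta\le\frac{\lambda^6\rho R}\delta=\frac R{\delta^2}.
\]
This is the contrapositive of the claim. \hfill$\square$

\section{Proof of Proposition~\ref{p:low}}\label{ap:low}

Rescale so that $L=\delta=1$ and $\Delta=R_\delta\ge1$. Here $C$ denotes universal constants. Choose a partition $W_1,\dots,W_M$ with costs $\kappa_k$ such that $\sum_k\kappa_k\le R_\delta$. Let $c^{(k)}$ satisfy \eqref{e:blind} for $W_k$, and put $s_k=\min\{\kappa_k,\sigma\}$.

\mypara{Links.} Let $n=\lceil\log_2R_\delta\rceil+6$. For window $k$, let $r$ be the least power of two with $r\ge\kappa_k$. \emph{Group} $k$ consists of \emph{plain} links of lengths $1,2,4,\dots,r$, followed by $n$ \emph{hidden} links of length $r$. Concatenate the groups and number the links $1,\dots,D$. Let link $j$ have length $r_j$ and group $k(j)$, and put $r_0=1$. Then $r_j\le2r_{j-1}$, there are at most $J$ distinct lengths, and
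\[
D\le\Sigma:=\sum_{j=1}^Dr_j\le2(n+2)R_\delta\le10JR_\delta.
\]

\mypara{The chain.} Fix smooth nondecreasing functions $\Psi$ and $\Phi$. Let $\Psi=0$ on $(-\infty,1/2]$ and $\Psi=1$ on $[1,\infty)$. Let $0\le\Phi\le4$, with $\Phi'=1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$. For $y\in\mathbb{R}^D$, put $y_0=1$ and $t_j=y_j/r_j$, and define $f=\sum_{j=1}^Df_j$ by
\[
f_j(y)=r_j\big[\Psi(-t_{j-1})\Phi(-t_j)-\Psi(t_{j-1})\Phi(t_j)\big].
\]
Since $r_j\le2r_{j-1}$,
\begin{equation}\label{e:fj}
|f_j|\le4r_j,\quad\norm{\nabla f_j}\le C,\quad\norm{\nabla^2f_j}\le C/r_j.
\end{equation}
Each $f_j$ involves only two adjacent coordinates, so $\norm{\nabla^2f}\le C$ and $\norm{\nabla f}\le C\sqrt D$. Moreover, $\partial_jf=0$ unless $|y_j|\le2r_j$. Hence
\begin{equation}\label{e:rad}
|\langle\nabla f(y),y\rangle|\le C\Sigma.
\end{equation}
All partial derivatives of all $f_j$ are nonpositive. If $|y_D|<1$, the first $j$ with $|t_j|<1$ has $|t_{j-1}|\ge1$, and so $\partial_jf\le-1$. Thus
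\begin{equation}\label{e:big}
|y_D|<1\ \Longrightarrow\ \norm{\nabla f(y)}\ge1.
\end{equation}

\mypara{Gates.} Let $\omega(t)=t^2\Psi(2|t|)$. This function vanishes for $|t|\le1/4$ and equals $t^2$ for $|t|\ge1/2$. It is nonnegative with bounded second derivative, so $\omega'^2\le C\omega$. Define
\[
\Theta_j(y)=1-\Psi\Big(\frac{64}{r_j^2}\sum_{j'\ge j}\omega(y_{j'})\Big),\qquad p_j=f_j\Theta_j.
\]
The derivatives of $\Theta_j$ vanish unless the sum is at most $r_j^2/64$. Together with $\omega'^2\le C\omega$, this gives $\norm{\nabla\Theta_j}\le C/r_j$ and $\norm{\nabla^2\Theta_j}\le C/r_j^2$. So $p_j$ also satisfies \eqref{e:fj}.

Call $j$ \emph{active} at $y$ if $|y_{j-1}|\ge r_{j-1}/2$ and $\sum_{j'\ge j}\omega(y_{j'})\le r_j^2/64$. If $j$ is not active, $p_j$ vanishes near $y$. If $j<j'$ are both active, then $r_{j'-1}/2\le|y_{j'-1}|\le r_j/8$, and so $r_{j'}\le r_j/2$. Active links therefore have distinct lengths, and at most $J$ are active at any point.

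\mypara{The instance.} A batch of client $i$ is a vector $\xi\in\mathbb{R}^M$ with independent entries. If $c_i^{(k)}=0$, then $\xi_k=0$. Otherwise, put
\[
\pi_{ik}=\min\{1,(c_i^{(k)}/s_k)^2\},
\]
read as $1$ when $s_k=0$. Let $\xi_k=c_i^{(k)}/\pi_{ik}$ with probability $\pi_{ik}$, and $\xi_k=0$ otherwise. Then
\[
\E\xi_k=c_i^{(k)},\quad\operatorname{Var}\xi_k\le s_k^2,\quad\E(\xi_k-1)^2\le2\kappa_k^2.
\]
Define
\[
\phi(y;\xi)=f(y)+\sum_{j\text{ hidden}}(\xi_{k(j)}-1)\,p_j(y).
\]
Each $c^{(k)}$ has mean $1$, so the average of $\E\phi$ over the clients is $f$. Apply Minkowski's inequality to the at most $J$ active links, and use $r_j\ge\kappa_{k(j)}$ for hidden links. For every client and every $y$,
\begin{align*}
\E\norm{\nabla\phi-\E\nabla\phi}^2&\le(CJ\sigma)^2,&
\norm{\E\nabla\phi-\nabla f}&\le CJ\zeta,\\
\E\norm{\nabla^2\phi}^2&\le(CJ)^2,&
\E\norm{\nabla\phi}^2&\le(CJ\Sigma)^2.
\end{align*}

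Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns $U_1,\dots,U_D$. For large constants $C_1$ and $C_2$, put $R_1=C_2\Sigma$ and
\begin{align*}
\psi(x)&=x\big/\sqrt{1+\norm x^2/R_1^2},\\
l(x;\xi)&=\frac1{C_1J}\Big[\phi(U^\top\psi(x);\xi)+\frac15\sqrt{1+\norm x^2}\Big].
\end{align*}
The first derivative of $\psi$ has norm at most $1$, and the second has norm at most $C/R_1$. For large $C_1$, the four bounds above give Assumption~\ref{a:var} and $\E\norm{\nabla^2l}^2\le1$. Integrating the latter along segments gives Assumption~\ref{a:smooth}. Next, $F(0)-\inf F\le8\Sigma/(C_1J)\le R_\delta$. No hidden link is active at $y=0$, and only $f_1$ is nonzero near that point, so $\norm{\nabla l(0;\xi)}\le1$. Thus Assumption~\ref{a:init} holds as well.

We claim that
\begin{equation}\label{e:fin}
|\langle U_D,\psi(x)\rangle|<1\ \Longrightarrow\ \norm{\nabla F(x)}\ge\frac1{7C_1J}.
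\end{equation}
If $\norm x\le R_1$, the Jacobian of $\psi$ is symmetric with eigenvalues at least $2^{-3/2}$. By \eqref{e:big}, $C_1J\norm{\nabla F(x)}\ge2^{-3/2}-1/5>1/7$. If $\norm x>R_1$, the Jacobian maps $x$ to $\psi(x)/(1+\norm x^2/R_1^2)$. By \eqref{e:rad}, the radial derivative of $f(U^\top\psi(x))$ then has magnitude at most $C/C_2$. The radial derivative of $\frac15\sqrt{1+\norm x^2}$ is at least $1/6$. For large $C_2$, the claim follows.

\mypara{Progress.} Define $\gamma_0=0$. At arrival $t$, put $\gamma_t=\gamma_{t-1}$ if $\gamma_{t-1}=D$, or if link $j=\gamma_{t-1}+1$ is hidden and the batch has $\xi_{k(j)}=0$. Otherwise put $\gamma_t=\gamma_{t-1}+1$. This process depends only on the batches.

Consider the arrivals of $W_k$ other than its last. By \eqref{e:blind}, the number of them with $\xi_k\ne0$ is a sum of independent indicators with mean at most $1$, and the mean is $0$ if $s_k=0$. This number reaches $n-1$ with probability at most $1/(n-1)!\le1/(10R_\delta)$. Since $M\le R_\delta$, with probability at least $9/10$ every window $W_k$ contains at most $n-1$ arrivals with $\xi_k\ne0$.

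On this event, $\gamma$ has not reached the last link of group $k$ when $W_k$ ends. Indeed, by induction it has reached no link of group $k$ when $W_k$ begins, and reaching all $n$ hidden links needs $n$ arrivals with $\xi_k\ne0$. In particular, $\gamma_T<D$.

\mypara{Unrevealed columns.} Let $j=\gamma_{t-1}+1\le D$, and suppose that $|y_{j'}|<1/4$ for all $j'\ge j$. Near $y$, all links after $j$ vanish, no gate depends on these coordinates, and $\Theta_j=1$. Link $j$ contributes $f_j$ if it is plain and $\xi_{k(j)}f_j$ if it is hidden. So near $y$, the function $\phi(\cdot;\xi)$ is unchanged when all coordinates after $\gamma_t$ are set to zero.

Consider a modified run in which arrival $t$ is answered with the columns of $U$ after $\gamma_t$ set to zero. Condition on the batches and on the protocol's randomness. In this run, a query $x$ at arrival $t$ depends only on $U_1,\dots,U_{\gamma_{t-1}}$. Given these, each later column is uniform on a sphere in a subspace of dimension at least $d-D$. As $\norm{\psi(x)}\le R_1$,
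\[
\Pr\big[|\langle U_{j'},\psi(x)\rangle|\ge\tfrac14\big]\le2e^{-(d-D)/(32R_1^2)}
\]
for each $j'>\gamma_{t-1}$. The same bound holds for the output and each $j'>\gamma_T$.

By the assumption on $d$ and a union bound over at most $(TQ+1)D$ pairs, all these inner products are below $1/4$ in magnitude with probability at least $9/10$. On that event the modified and true runs coincide, by induction on $t$. If also $\gamma_T<D$, then \eqref{e:fin} applies to the output. Both events hold with probability at least $4/5$. Averaging gives a fixed $U$ with the same guarantee, and the proposition follows with $c_0=1/(7C_1)$. \hfill$\square$

\end{document}
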